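\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ex}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The density of ball coverings and packings of polynomial multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nasz\'odi and Polyanskii showed that translates of any convex body can cover $\R^d$ at least $f$ times with density $O(\max\{d\ln d,f\})$. We determine, up to a factor $d^{o(1)}$, by how much the density has to exceed $f$ when the body is a Euclidean ball and $f$ is at most polynomial in $d$. The least density is $f+d^{o(1)}(d+\sqrt{fd})$. If also $f\geq d$, then the greatest density of an $f$-fold packing by congruent balls is $f-d^{o(1)}\sqrt{fd}$. The arrangements need not be lattices.

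Consequently, for polynomially small $\eta$, a covering by congruent balls can come within a factor $1+\eta$ of the fractional optimum only at multiplicity $d^{1-o(1)}\eta^{-2}$ or more. Random arrangements attain this up to a factor $d^{o(1)}$.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

An \emph{arrangement} of a convex body $K\subset\R^d$ is a periodic, locally finite family of translates of $K$, with repetitions allowed. The \emph{multiplicity} $N(x)$ of a point $x$ is the number of members containing $x$, and the \emph{density} $\theta$ is the mean value of $N$.

For a positive integer $f$, an arrangement is an \emph{$f$-fold covering} if $N\geq f$ everywhere, and an \emph{$f$-fold packing} if $N\leq f$ almost everywhere. Let $\theta_f(K)$ be the infimum of the densities of $f$-fold coverings, and let $\delta_f(K)$ be the supremum of the densities of $f$-fold packings. Non-periodic families give the same two numbers, as one sees by cutting out a large cube and repeating it. We write $B^d$ for the Euclidean unit ball.

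Averaging gives $\delta_f(K)\leq f\leq\theta_f(K)$. Rogers \cite{Ro} proved $\theta_1(K)\leq(1+o(1))d\ln d$. Improving on \cite{FNN}, Nasz\'odi and Polyanskii \cite{NP} extended this to
\[
\theta_f(K)\leq(3.153+o(1))\max\{d\ln d,f\}.
\]
They derived it from a greedy bound for hypergraphs of maximum degree $\Delta$. That bound also shows that an $f$-fold transversal comes within a factor $1+\eta$ of the fractional optimum once $f$ is of order $\eta^{-2}\ln\Delta$. In the geometric problem, $d\ln d$ plays the role of $\ln\Delta$.

Could a well designed arrangement of balls approach the fractional optimum much faster? For $f=1$, the bound of Coxeter, Few and Rogers \cite{CFR},
\begin{equation}\label{eq:cfr}
\theta_1(B^d)\geq(e^{-3/2}+o(1))\,d,
\end{equation}
shows that Rogers' estimate can be improved by at most a logarithmic factor. However, \eqref{eq:cfr} says nothing about $f$-fold coverings with $f\geq d$. Our main result covers every polynomial multiplicity.

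\begin{thm}\label{thm:main}
Let $A\geq1$ and $\varepsilon>0$, and let $d\geq d_0(A,\varepsilon)$. For any arrangement of $B^d$ whose density satisfies $d/10\leq\theta\leq d^A$, each of the inequalities
\[
N(x)\leq\theta-d^{-\varepsilon}\sqrt{\theta d}
\qquad\text{and}\qquad
N(x)\geq\theta+d^{-\varepsilon}\sqrt{\theta d}
\]
holds on a set of positive measure.
\end{thm}

Combined with a standard random construction, this gives the following.

\begin{cor}\label{cor:density}
Fix $A\geq1$. As $d\to\infty$, we have, uniformly in $f$,
\begin{align*}
\theta_f(B^d)-f&=d^{o(1)}\big(d+\sqrt{fd}\,\big)&&\text{for }1\leq f\leq d^A,\\
f-\delta_f(B^d)&=d^{o(1)}\sqrt{fd}&&\text{for }d\leq f\leq d^A.
\end{align*}
\end{cor}

The exponents $o(1)$ may be negative. In particular, we do not decide whether a logarithmic factor is needed for the ball. For $f=1$ and specially constructed bodies, the logarithm was recently shown to be necessary, for lattice coverings by Li and Liu \cite{LL} and for translative coverings in the preprint \cite{OA}.

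Non-trivial bounds for arbitrary multiple arrangements of balls go back to Few \cite{Few} and G.~Fejes T\'oth \cite{FT76,FT79}. Few's packing bound is aimed at fixed $f$ and large $d$, as is the later work on list decoding in \cite{ZV}. In a fixed dimension, Bolle \cite{Bo} obtained gaps that are powers of $f$ for lattice arrangements. Also in a fixed dimension, Beck's Fourier method \cite{Be} gives a discrepancy of order $\theta^{1/2-1/(2d)}$ when the radius is allowed to vary. We know of no earlier bound that detects the product $\sqrt\theta\cdot\sqrt d$. A mean square estimate cannot detect it, because in a random arrangement the standard deviation of $N$ is only about $\sqrt\theta$.

The theorem also answers the question about the rate of convergence.

\begin{cor}\label{cor:rate}
Fix $A\geq1$. As $d\to\infty$, uniformly for $d^{-A}\leq\eta\leq1$, the least $f$ with $\theta_f(B^d)\leq(1+\eta)f$ is $d^{1+o(1)}\eta^{-2}$.
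\end{cor}

Theorem~\ref{thm:main} and both corollaries are proved in Section~\ref{sec:main}.

\subsection{Other convex bodies}
The matching construction works for every convex body. It is the usual random argument, in the spirit of Erd\H os and Rogers \cite{ER} and of \cite{FNN}, and we claim no novelty for it. Lattice arrangements of nearly constant multiplicity are studied in \cite{ORW}.

\begin{prop}\label{prop:random}
Let $A\geq1$ and $d\geq2$, let $K\subset\R^d$ be a convex body, and let $d\ln d\leq\vartheta\leq d^A$. Then $K$ has an arrangement with $|N(x)-\vartheta|\leq C_A\sqrt{\vartheta d\ln d}$ for all $x$.
\end{prop}

Thus, for polynomial $f$ and up to a factor $d^{o(1)}$, no convex body has a larger excess $\theta_f(K)-f$ than the ball. The short proof is given in Section~\ref{sec:random}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{The strategy}
We start at a typical point and make a Gaussian step. We choose its length so that, of the balls containing the endpoint, almost all are reached only through a large deviation of the step towards their centers. Only about $\theta$ directions are involved, up to a small power of $d$. We then alter the law of the step so that its tails in many of these directions become lighter, or heavier, by a relative amount close to $\sqrt{d/\theta}$. This changes the expected multiplicity of the endpoint by almost $\sqrt{\theta d}$.

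The directions could form a spherical design, so altering the mean or the covariance of the step might have no effect. We alter a Hermite moment of large constant order instead.

Several ingredients have a history. The new law is defined by a Riesz product, a tool brought to discrepancy theory by Hal\'asz \cite{Ha}. Our product lives on a space with one auxiliary Gaussian variable for each direction. The weak interaction of high Hermite moments in nearly orthogonal directions also underlies the lower bounds in \cite{DKS}. The iteration of a matrix Khintchine inequality in Lemma~\ref{lem:gauss} follows an idea of Haagerup and Pisier \cite{HP}.

\subsection{Notation}
Fix $A$ and $\varepsilon$, and put
\[
\beta=\min\{\varepsilon/500,10^{-4}\},\qquad
\ell=\lceil\ln d\rceil,\qquad
S=3\sqrt{\beta\ln d},\qquad R=d/S.
\]
Thus $e^{S^2}=d^{9\beta}$. We also need a finite list of scales:
\[
m=\lceil4(A+1)/\beta\rceil,\qquad L_s=8m^{m+1-s},\qquad
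\rho_s=d^{-\beta/L_s}\qquad(1\leq s\leq m+1).
\]
Note that $\rho_{s+1}=\rho_s^m$. Throughout, $d$ is large. Implied constants, and the positive constants $c,C$, depend only on $A$, $\varepsilon$ and parameters declared to be fixed. A quantity is \emph{negligible} if it is $O(d^{-k})$ for every fixed $k$.

Let $G$ be a standard Gaussian vector in $\R^d$. Let $\varphi$ be the standard normal density, and put $\Psi(t)=\int_t^\infty\varphi$. The Hermite polynomials are defined by $e^{st-s^2/2}=\sum_k\He_k(t)s^k/k!$, so that $\Psi^{(k)}=(-1)^k\He_{k-1}\varphi$ for $k\geq1$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. For $a\in\R^d$, let
\[
\Delta_a(y)=-\ip ya+\frac{\|y\|^2}{2R}.
\]

\subsection{A perturbed Gaussian vector}
We use two published inequalities. The first is the Maurey--Pisier inequality \cite[Theorem~2.2]{Pi}. If $h$ is a polynomial map from $\R^d$ to a finite-dimensional normed space, $\E h(G)=0$, and $G'$ is an independent copy of $G$, then for $p\geq1$,
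\begin{equation}\label{eq:pisier}
\E\|h(G)\|^p\leq(\pi/2)^p\,\E\|Dh(G)G'\|^p.
\end{equation}
The second is \cite[Theorem~4.1.1]{Tr}. If $C_1,\dots,C_d$ are $n_1\times n_2$ matrices and $v$ is the larger of $\|\sum C_kC_k^T\|$ and $\|\sum C_k^TC_k\|$, then
\begin{equation}\label{eq:tropp}
\PP\Big(\Big\|\sum_kG_kC_k\Big\|\geq t\Big)\leq(n_1+n_2)e^{-t^2/(2v)}\qquad(t\geq0).
\end{equation}

\begin{lem}\label{lem:gauss}
Fix an even integer $L\geq8$ and a sign $\kappa=\pm1$. Let $v_1,\dots,v_n\in\R^d$ be unit vectors with $n\leq d^{A+1}$. Suppose that $\mu,\sigma,\gamma\in(0,1]$ satisfy
\[
|\ip{v_i}{v_k}|\leq\mu\ \ (i\neq k),\quad
n\mu^{L/4}\leq1,\quad \mu R\geq1,\quad \sigma^2d\leq R,\quad
\gamma^2\sum_iv_iv_i^T\preceq\sigma^2I.
\]
Put $\alpha=\gamma\sigma^{L-1}\ell^{-L-1}$, and let $Y_0$ be a centered Gaussian vector with covariance $2\sigma^2I$. Then there is a random vector $Y\in\R^d$ with the following properties.
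\begin{enumerate}
\item[(i)] Let $\|a\|\leq2$, and let $T$ be a polynomial of fixed degree with coefficients in $[-1,1]$. Then $e(a):=\sum_i\ip{v_i}a^L=O(1)$, and up to a negligible error,
\[
\E T(\Delta_a(Y))=\E T(\Delta_a(Y_0))-\kappa\alpha\,e(a)\,\E T^{(L)}(\Delta_a(Y_0))+O(\gamma^2+\gamma/R).
\]
\item[(ii)] Let $\|\cdot\|_*$ be any norm on $\R^d$, and put $\nu=(\E\|G\|_*^\ell)^{1/\ell}$. Then $\PP(\|Y\|_*>\ell\sigma\nu)$ and $\PP(\|Y_0\|_*>\ell\sigma\nu)$ are negligible.
\end{enumerate}
\end{lem}

\begin{proof}
Let $V$ be the matrix with columns $v_i$, and let $D=(\sigma^2I-\gamma^2VV^T)^{1/2}$. Take independent standard Gaussian vectors $z,z'\in\R^d$ and $\xi\in\R^n$. Then
\[
y=\sigma z+Dz'+\gamma V\xi
\]
has the law of $Y_0$. The functions
\[
\psi(t)=\ell^{-L}\He_{L-1}(t)\one_{|t|\leq\ell},\qquad
\chi(t)=\ell^{-1}t\,\one_{|t|\leq\ell}
\]
are bounded by $1$ in absolute value, and $\chi$ is odd. Hence
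\[
W=\prod_{i=1}^n\big(1-\kappa\,\psi(\ip z{v_i})\chi(\xi_i)\big)
\]
is a probability density with respect to the law of $(z,z',\xi)$. Let $Y$ have the law of $y$ under this density.

\emph{Proof of} (i). Put $b_i=|\ip{v_i}a|+\sqrt\mu\leq3$. We first show that
\begin{equation}\label{eq:bsum}
\sum_ib_i^{L-2}=O(1),
\end{equation}
which also gives $e(a)=O(1)$. Suppose that $k$ of the numbers $|\ip{v_i}a|$ are at least $t$. Adding the corresponding vectors with suitable signs gives $kt\leq2\sqrt{k+k^2\mu}$. So $k\leq8/t^2$ if $t^2\geq8\mu$. Summing over dyadic $t$, the indices with $|\ip{v_i}a|\geq\sqrt{8\mu}$ contribute $O(1)$ to \eqref{eq:bsum}. The others contribute at most $n(4\sqrt\mu)^{L-2}=O(1)$.

Let $Q=T\circ\Delta_a$. Since $\sigma^2d\leq R$, every fixed moment of $Q(y)$ is bounded. Expand the product in $\E Q(Y)=\E[Q(y)W]$ as a sum over subsets $\mathcal I\subseteq\{1,\dots,n\}$. If $|\mathcal I|>\deg Q$, then every monomial of $Q(y)$ misses some $\xi_i$ with $i\in\mathcal I$, and the term vanishes because $\E\chi(\xi_i)=0$. Polynomially many terms remain. By H\"older's inequality, removing the cutoffs from $\psi$ and $\chi$ changes each of them by $O(e^{-\ell^2/4})$. Thus, up to a negligible error,
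\begin{equation}\label{eq:expansion}
\E Q(Y)=\sum_{|\mathcal I|\leq\deg Q}(-\kappa\ell^{-L-1})^{|\mathcal I|}c_{\mathcal I},\qquad
c_{\mathcal I}=\E\Big[Q(y)\prod_{i\in\mathcal I}\xi_i\He_{L-1}(\ip z{v_i})\Big].
\end{equation}

Shifting the Gaussian variables gives the following identity between entire functions of $(r_i,s_i)_{i\in\mathcal I}$:
\begin{multline}\label{eq:generating}
\E\Big[Q(y)\prod_{i\in\mathcal I}e^{r_i\xi_i-r_i^2/2}\,e^{s_i\ip z{v_i}-s_i^2/2}\Big]\\
=\exp\Big(\sum_{i<k}s_is_k\ip{v_i}{v_k}\Big)\,\E Q(y+w),
\qquad w=\sum_{i\in\mathcal I}(\gamma r_i+\sigma s_i)v_i.
\end{multline}
Here $Q$ is extended to $\mathbb C^d$ as a polynomial. Applying $\prod_i\partial_{r_i}\partial_{s_i}^{L-1}$ at the origin yields $c_{\mathcal I}$.

Consider the polydisc $|r_i|\leq1/(\gamma b_i)$, $|s_i|\leq1/b_i$. On it, the exponential on the right of \eqref{eq:generating} is bounded, $\ip wa=O(1)$, and $\|w\|^2=O(1/\mu)=O(R)$. Hence the whole right hand side is bounded. Cauchy's estimate gives
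\[
|c_{\mathcal I}|\leq C\prod_{i\in\mathcal I}\gamma b_i^L.
\]
By \eqref{eq:bsum}, the terms of \eqref{eq:expansion} with $|\mathcal I|\geq2$ therefore add up to $O(\gamma^2)$.

For a single index, \eqref{eq:generating} gives $c_{\{i\}}=\gamma\sigma^{L-1}\E\,\partial_{v_i}^LQ(y)$. We have
\[
\Delta_a(y+sv_i)=\Delta_a(y)-s\Big(\ip{v_i}a-\frac{\ip y{v_i}}R\Big)+\frac{s^2}{2R}.
\]
Since $L$ is even and $1/R\leq b_i^2$, the chain rule yields
\[
\E\,\partial_{v_i}^LQ(y)=\ip{v_i}a^L\,\E T^{(L)}(\Delta_a(y))+O(b_i^{L-2}/R).
\]
Summing over $i$ and using \eqref{eq:bsum} proves (i).

\emph{Proof of} (ii). For a random vector $X$, write $[X]=(\E\|X\|_*^\ell)^{1/\ell}$. By Jensen's inequality, a centered Gaussian vector $X$ with covariance at most $t^2I$ has $[X]\leq t\nu$. By Markov's inequality, if $[X]\leq C\sigma\nu$, then $\PP(\|X\|_*>\ell\sigma\nu)\leq(C/\ell)^\ell$, which is negligible. This settles the claim for $Y_0$.

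Under $W$, the vectors $z$ and $z'$ are still standard Gaussian, so $[\sigma z]$ and $[Dz']$ are at most $\sigma\nu$. Given $z$, the $\xi_i$ are independent, and multiplying them by independent random signs makes them standard Gaussian. With $\bar\xi$ denoting the conditional mean of $\xi$ given $z$, symmetrization gives $[\gamma V(\xi-\bar\xi)]\leq2\sigma\nu$.

Outside an event of negligible probability, $|\ip z{v_i}|\leq\ell$ for all $i$. In that case $\gamma V\bar\xi$ is a multiple, with coefficient at most $\ell^{-L}$ in absolute value, of
\[
h(z)=\gamma\sum_i\He_{L-1}(\ip z{v_i})v_i.
\]
It remains to show that $[h(z)]\leq C\ell^{L/2}\sigma\nu$.

For $p,q\geq1$ with $p+q\leq L$, define the $d^p\times d^q$ matrix
\[
X_{p,q}(z)=\sum_i\He_{L-p-q}(\ip z{v_i})\,v_i^{\otimes p}(v_i^{\otimes q})^T,
\]
and let $x_{p,q}=(\E\|X_{p,q}(z)\|^\ell)^{1/\ell}$. The derivative of $h$ is $\gamma(L-1)X_{1,1}$, so \eqref{eq:pisier} gives $[h(z)]\leq C\gamma\nu x_{1,1}$.

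If $p+q<L$, then $X_{p,q}$ has mean zero. Stacking its $d$ partial derivatives vertically gives $(L-p-q)X_{p+1,q}$, and stacking them horizontally gives $(L-p-q)X_{p,q+1}$. We apply \eqref{eq:pisier}, and then integrate \eqref{eq:tropp} with $z$ held fixed. As the dimensions are at most $d^L$, this gives
\[
x_{p,q}\leq C\sqrt\ell\,(x_{p+1,q}+x_{p,q+1}).
\]

If $p+q=L$, then $x_{p,q}^2\leq\|\Gamma_p\|\,\|\Gamma_q\|$, where $\Gamma_p=(\ip{v_i}{v_k}^p)_{i,k}$. Entrywise multiplication by a Gram matrix of unit vectors does not increase the operator norm, so both factors are at most $\|\Gamma_1\|\leq\sigma^2/\gamma^2$. One of $p,q$ is at least $L/2$, and the corresponding factor is at most $1+n\mu^{L/2}\leq2$. Hence $x_{p,q}\leq\sqrt2\sigma/\gamma$. The recursion now gives $x_{1,1}\leq C\ell^{L/2}\sigma/\gamma$, as required.
\end{proof}

\subsection{A single ball}
From now on, all balls have radius $R$. If the center of a ball is at distance $r$ from a point, we call
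\[
t=\frac{r^2-R^2+d}{2R}
\]
the \emph{offset} of the ball at that point. For a unit vector $u$, the ball with center $ru$ contains $y$ if and only if
\begin{equation}\label{eq:member}
2r\ip yu\geq2Rt+\|y\|^2-d,
\end{equation}
where $t$ is its offset at the origin. Let $H(t)$ be the probability that this ball contains $G$. We measure errors with the non-increasing weight
\[
\omega(t)=1\quad(t\leq0),\qquad\omega(t)=\exp\big(-t\min\{t,R\}/128\big)\quad(t\geq0).
\]

\begin{lem}\label{lem:ball}
We have $H(t)\leq2\omega(t)^4$ for all offsets $t$. For fixed $k\geq0$ and $|t|\leq\ell+1$,
\[
H^{(k)}(t)=O(\omega(t)^2)\qquad\text{and}\qquad H^{(k)}(t)=\Psi^{(k)}(t)+O(d^{-1/12}\omega(t)).
\]
\end{lem}

\begin{proof}
The first claim is trivial for $t\leq0$. If $0\leq t\leq R$, then $r\leq2R$. By \eqref{eq:member}, the ball contains $G$ only if $\|G\|^2\leq d-Rt$ or $\ip Gu\geq t/4$. These events have probability at most $e^{-R^2t^2/(4d)}$ and $e^{-t^2/32}$, respectively. If $t>R$, then $r-R\geq0.4r$ and $r^2\geq2Rt$, so $H(t)\leq\Psi(r-R)\leq e^{-Rt/32}$.

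Differentiating the Gaussian density and applying the Cauchy--Schwarz inequality shows that the $k$-th derivative of $H$ with respect to $r$ is at most $\sqrt{k!H}$ in absolute value. For $|t|\leq\ell+1$, the derivatives of $r$ with respect to $t$ are bounded. Thus $H^{(k)}=O(\omega^2)$ on this interval. The same bound holds for $\Psi^{(k)}$.

On this interval $r/R=1+O(\ell/R)$. Also, $|\|G\|^2-d|\leq\ell\sqrt d$ outside an event of negligible probability. Hence \eqref{eq:member} gives $g:=H-\Psi=O(d^{-1/3})$. The Landau--Kolmogorov inequality on intervals of length at least one,
\[
\|g^{(k)}\|_\infty\leq C\big(\|g\|_\infty+\|g\|_\infty^{1/2}\|g^{(2k)}\|_\infty^{1/2}\big),
\]
gives $g^{(k)}=O(d^{-1/6})$. The geometric mean of this bound and $g^{(k)}=O(\omega^2)$ is the last claim.
\end{proof}

\subsection{The starting point}
Scale the given arrangement so that its balls $B_j$ have radius $R$, and call their centers $p_j$. We prove both assertions of the theorem at once. For the first, let $\kappa=1$ and let $f$ be the essential infimum of $N$. For the second, let $\kappa=-1$ and let $f$ be its essential supremum. In either case, $N=f$ on a set of positive measure, and
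\[
U:=\kappa(N-f)\geq0\quad\text{almost everywhere.}
\]
The mean value of $U$ is $\ex:=|\theta-f|$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
\ex<d^{-\varepsilon}\sqrt{\theta d}.
\end{equation}
Since $\theta\geq d/10$, this implies $\ex=o(\theta)$.

Choose a point $x$ uniformly from a period cell, and let $t_j$ be the offset of $B_j$ at $x$. The expected number of centers within distance $r$ of $x$ is $\theta(r/R)^d$. If $t$ is the offset corresponding to $r$, then
\[
(r/R)^d=(1+2t/R-d/R^2)^{d/2}\leq e^{St-S^2/2}.
\]
Since $\sum_{i\in\mathbb Z}(1+i^2)^{-1}<4$, Markov's inequality provides a point $x$ with both of the following properties:
\begin{align}
|\{j:t_j\leq i\}|&\leq20\,\theta(1+i^2)e^{Si-S^2/2}&&\text{for all }i\in\mathbb Z,\label{eq:count}\\
\E U\big(x+\sqrt{1+2\rho^2}\,G\big)&\leq2(m+1)\ex&&\text{for }\rho\in\{0,\rho_1,\dots,\rho_m\}.\label{eq:typical}
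\end{align}
We take this point as the origin. Put $a_j=p_j/R$ and $J=\{j:|t_j|\leq\ell\}$. For $j\in J$ we have $\|a_j\|=1+o(1)$, and we write $u_j=p_j/\|p_j\|$.

By \eqref{eq:count}, no offset is at most $-\ell$. Summing \eqref{eq:count} over unit intervals, and using $St-t^2/128=32S^2-(t-64S)^2/128$, we get
\begin{equation}\label{eq:omega}
\sum_j\omega(t_j)\leq\theta d^{300\beta},\qquad
\sum_{j\notin J}\omega(t_j)\ \text{ is negligible.}
\end{equation}
For any fixed $t_0$, \eqref{eq:count} also gives
\begin{equation}\label{eq:near}
|\{j:t_j\leq t_0\}|\leq\theta e^{-S^2/3}=\theta d^{-3\beta}.
\end{equation}

The offset of $B_j$ at a point $y$ is $t_j+\Delta_{a_j}(y)$. Therefore the smoothed multiplicity
\[
F(y):=\E N(y+G)=\sum_jH\big(t_j+\Delta_{a_j}(y)\big)
\]
satisfies $\kappa(F(y)-f)\geq0$ for every $y$. By \eqref{eq:typical}, $F(0)=(1+o(1))\theta$.

Let $J_0=\{j:S/2\leq t_j\leq2S\}\subseteq J$. We claim that
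\begin{equation}\label{eq:mass}
\sum_{j\in J}\Psi(t_j)=(1+o(1))\theta,\qquad
\sum_{j\in J_0}\Psi(t_j)=(1+o(1))\theta,\qquad|J_0|\leq\theta d^{18\beta}.
\end{equation}
The first relation follows from the value of $F(0)$, Lemma~\ref{lem:ball} and \eqref{eq:omega}. For the second, the offsets in $(i-1,i]$ with $i\geq1$ contribute at most $20\theta(1+i^2)e^{S-(i-1-S)^2/2}$. Together with \eqref{eq:near}, this shows that $J\setminus J_0$ contributes $o(\theta)$. The third follows from \eqref{eq:count} with $i=\lceil2S\rceil$.

\subsection{Choosing the directions}
We first show that the directions $u_j$ do not concentrate near a subspace of small dimension. Put $q=d^{1-700\beta}$.

\begin{lem}\label{lem:spread}
Let $P$ be an orthogonal projection of rank at most $q$. The sum of $\Psi(t_j)$ over all $j\in J_0$ with $\|Pu_j\|^2\geq1/2$ is $o(\theta)$.
\end{lem}

\begin{proof}
Let $Z$ be a centered Gaussian vector with covariance $I-\kappa P/2$, and let $\Omega$ be the event $|\|Z\|^2-d|\leq q$. Since $q\geq d^{3/4}$, the complement of $\Omega$ has negligible probability.

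For every $j$ we have $\PP(Z\in B_j,\,\Omega)=O(\omega(t_j)^2)$. This is trivial if $t_j\leq2$. If $2\leq t_j\leq R$, then by \eqref{eq:member} the event forces the component of $Z$ in the direction of $p_j$ to be at least $t_j/4$, which has probability at most $e^{-t_j^2/48}$. If $t_j>R$, then the event is empty.

For $j\in J$, put $\zeta_j=(1-\kappa\|Pu_j\|^2/2)^{-1/2}$. By \eqref{eq:member}, the difference $\PP(Z\in B_j,\,\Omega)-\Psi(\zeta_jt_j)$ is $O(q/R)$. It is also $O(\omega(t_j)^2)$, and hence it is $O(\sqrt S\,d^{-350\beta}\omega(t_j))$. By \eqref{eq:omega},
\[
\E[N(Z)\one_\Omega]=\sum_{j\in J}\Psi(\zeta_jt_j)+o(\theta).
\]
As $\E[U(Z)\one_\Omega]\geq0$, comparison with \eqref{eq:mass} yields
\[
\sum_{j\in J}\kappa\big(\Psi(t_j)-\Psi(\zeta_jt_j)\big)\leq o(\theta).
\]
The terms with $t_j<0$ contribute $o(\theta)$ by \eqref{eq:near}, and all other terms are non-negative. If $j\in J_0$ and $\|Pu_j\|^2\geq1/2$, then the $j$-th term is at least $\Psi(t_j)/2$, because $t_j\geq S/2\to\infty$.
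\end{proof}

Next we extract a nearly orthogonal family that retains enough correlation with the $u_j$.

\begin{lem}\label{lem:directions}
There are $s\in\{1,\dots,m\}$ and unit vectors $v_1,\dots,v_n$, with $n\leq d^{A+1}$, such that $|\ip{v_i}{v_k}|\leq\rho_{s+1}$ for $i\neq k$, and
\[
\sum_iv_iv_i^T\preceq16\,\theta d^{718\beta-1}I,\qquad
\sum_{j\in J_0}\Psi(t_j)\sum_i\ip{v_i}{a_j}^{L_s}\geq c\,\theta d^{-2\beta}.
\]
\end{lem}

\begin{proof}
The matrix $\Sigma=\sum_{j\in J_0}\Psi(t_j)u_ju_j^T$ has trace at most $2\theta$. Let $P$ project onto the span of its $\lfloor q\rfloor$ leading eigenvectors. Then $(I-P)\Sigma(I-P)\preceq(2\theta/q)I$.

Let $J_1=\{j\in J_0:\|Pu_j\|^2<1/2\}$ and $n_1=|J_1|$. By \eqref{eq:mass} and Lemma~\ref{lem:spread}, $\sum_{j\in J_1}\Psi(t_j)\geq\theta/2$. Let $\pi$ be the probability distribution on $J_1$ proportional to $\Psi(t_j)$, and let $w_j$ be the unit vector in the direction of $(I-P)u_j$. Then
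\begin{equation}\label{eq:frame}
\sum_{j\in J_1}\pi_jw_jw_j^T\preceq(8/q)I.
\end{equation}

For $j\in J_1$, let $g_s(j)$ be the $\pi$-measure of $\mathcal N_s(j)=\{k\in J_1:|\ip{w_j}{w_k}|\geq\rho_s\}$. The indices with $\pi_j\geq1/(2n_1)$ have total measure at least $1/2$. For each of them,
\[
d^{-\beta m}\leq\pi_j\leq g_1(j)\leq\dots\leq g_{m+1}(j)\leq1,
\]
so $g_{s+1}(j)\leq d^\beta g_s(j)$ for some $s\leq m$. Hence there are a single $s$ and a set $J_2\subseteq J_1$ of measure at least $1/(2m)$ such that
\[
\pi_j\geq1/(2n_1)\quad\text{and}\quad g_{s+1}(j)\leq d^\beta g_s(j)\qquad(j\in J_2).
\]

Give the indices $k\in J_1$ independent exponential clocks with rates $\pi_k$. Select $j\in J_2$ if its clock is the first to ring in $\mathcal N_{s+1}(j)$. This happens with probability $\pi_j/g_{s+1}(j)$. So for some outcome, the sum of $g_s(j)$ over the selected indices is at least $d^{-\beta}/(2m)$.

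Let $v_1,\dots,v_n$ be the vectors $w_j$ selected in this outcome. By construction, their mutual inner products are less than $\rho_{s+1}$ in absolute value. By \eqref{eq:frame}, $\sum_iv_iv_i^T\preceq(16n_1/q)I$, and $n\leq n_1\leq\theta d^{18\beta}$. Finally,
\[
\sum_{j\in J_1}\pi_j\sum_i\ip{v_i}{w_j}^{L_s}\geq\rho_s^{L_s}\frac{d^{-\beta}}{2m}=\frac{d^{-2\beta}}{2m}.
\]
Since $Pv_i=0$, we have $|\ip{v_i}{a_j}|\geq|\ip{v_i}{w_j}|/2$ for $j\in J_1$, and the last claim follows.
\end{proof}

\subsection{Counting the balls at the endpoint}
Apply Lemma~\ref{lem:gauss} to the vectors of Lemma~\ref{lem:directions}, with
\[
L=L_s,\qquad\sigma=\rho_s,\qquad\mu=\rho_{s+1},\qquad\gamma=d^{-400\beta}\sqrt{d/\theta}\leq4d^{-400\beta}.
\]
Its hypotheses hold. Indeed, $\mu^{L/4}=d^{-\beta m/4}\leq d^{-A-1}$, $\mu\geq d^{-\beta/8}$ and $\sigma^2S\to0$. Moreover,
\[
\gamma^2\cdot16\,\theta d^{718\beta-1}=16d^{-82\beta}\leq\sigma^2.
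\]
We obtain random vectors $Y$ and $Y_0$, and a coefficient $\alpha\geq\gamma d^{-2\beta}$.

We first replace $F$ by a polynomial. Let $M=\lceil2L(A+2)/\beta\rceil$, and put
\[
T_j(t)=\sum_{k<M}\frac{H^{(k)}(t_j)}{k!}t^k\quad(j\in J),\qquad
\Pi(y)=\kappa\Big(\sum_{j\in J}T_j(\Delta_{a_j}(y))-f\Big).
\]
The coefficients of $T_j$ are $O(\omega(t_j))$. To control the omitted balls as well as the Taylor remainders, we use the norm
\[
\|y\|_*=\max\Big\{\frac{\|y\|}{\sqrt d},\ \sup_j\frac{|\ip y{a_j}|}{\ell+|t_j|}\Big\},
\]
where the supremum is over all the balls. Since $\|a_j\|^2\leq1+2|t_j|/R$, for $\lambda\geq1$ we have
\[
\PP\big(|\ip G{a_j}|>\lambda(\ell+|t_j|)\big)\leq2e^{-\lambda^2\ell^2/6}\omega(t_j).
\]
A union bound and \eqref{eq:omega} show that $\nu=O(1)$ for this norm. By Lemma~\ref{lem:gauss}(ii), each of $Y$ and $Y_0$ lies in $\mathcal C=\{y:\|y\|_*\leq\ell^2\sigma\}$ outside an event of negligible probability.

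Let $y\in\mathcal C$. Then $|\Delta_{a_j}(y)|\leq2\ell^2\sigma(\ell+|t_j|)$ for all $j$. If $j\in J$, this is at most $\sqrt\sigma$, and $\omega$ changes by at most a factor $2$ within that distance of $t_j$. By Lemma~\ref{lem:ball}, the $j$-th Taylor remainder is then $O(\sigma^{M/2}\omega(t_j))=O(d^{-A-2}\omega(t_j))$. If $j\notin J$, then $t_j>\ell$ and $t_j+\Delta_{a_j}(y)\geq t_j/2$, so $H(t_j+\Delta_{a_j}(y))\leq2\omega(t_j)$. It follows from \eqref{eq:omega} that
\begin{equation}\label{eq:approx}
|\Pi(y)-\kappa(F(y)-f)|\leq1\qquad(y\in\mathcal C).
\end{equation}

By Lemma~\ref{lem:gauss}(i), applied to the squares of the $T_j$, the second moment of $\Pi(Y)$ is at most polynomial in $d$. The same is true of $\Pi(Y_0)$. So the complement of $\mathcal C$ contributes a negligible amount to both expectations. Since $\kappa(F-f)\geq0$, we deduce from \eqref{eq:approx} and \eqref{eq:typical} that
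\[
\E\Pi(Y)\geq-2,\qquad
\E\Pi(Y_0)\leq\E U\big(\sqrt{1+2\sigma^2}\,G\big)+2\leq C\ex+2.
\]
We subtract, apply Lemma~\ref{lem:gauss}(i) to each $T_j$, and sum the errors using \eqref{eq:omega}. This gives
\begin{equation}\label{eq:key}
C\ex+5\geq\alpha\sum_{j\in J}e(a_j)\,\E T_j^{(L)}(\Delta_{a_j}(Y_0))-C\gamma\theta d^{-100\beta}.
\end{equation}

It remains to rule out cancellation in this sum. Recall that $0\leq e(a_j)\leq C$. Fix $t_0\geq1$ such that $\He_{L-1}(t)\geq2$ for $t\geq t_0$. By \eqref{eq:near}, the indices with $t_j\leq t_0$ contribute $O(\theta d^{-3\beta})$.

Now let $t_0<t_j\leq\ell$. Then $\Psi^{(L)}(t_j)\geq2\varphi(t_j)$, and $|\Psi^{(k)}(t_j)|\leq C\ell^M\varphi(t_j)$ for $L<k<M$. Also, $\E|\Delta_{a_j}(Y_0)|^k=O(\sigma)$ for fixed $k\geq1$. By Lemma~\ref{lem:ball},
\begin{align*}
\E T_j^{(L)}(\Delta_{a_j}(Y_0))
&\geq(2-C\sigma\ell^M)\varphi(t_j)-Cd^{-1/12}\omega(t_j)\\
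&\geq\Psi(t_j)-Cd^{-1/12}\omega(t_j),
\end{align*}
where we used $\varphi(t)\geq\Psi(t)$ for $t\geq1$. All indices in $J_0$ satisfy $t_j>t_0$. By Lemma~\ref{lem:directions} and \eqref{eq:omega}, the sum in \eqref{eq:key} is therefore at least
\[
c\,\theta d^{-2\beta}-C\theta d^{-3\beta}-C\theta d^{300\beta-1/12}\geq\frac c2\,\theta d^{-2\beta}.
\]
Thus \eqref{eq:key} yields
\[
C\ex+5\geq\frac c4\,\gamma\theta d^{-4\beta}=\frac c4\,d^{-404\beta}\sqrt{\theta d}.
\]
The right hand side tends to infinity, and $404\beta<\varepsilon$. This contradicts \eqref{eq:contra} for large $d$, and Theorem~\ref{thm:main} is proved.\qed

\subsection{Proof of Corollaries~\ref{cor:density} and \ref{cor:rate}}
Let $f\leq d^A$. We apply Proposition~\ref{prop:random} with $A+1$ in place of $A$. For coverings we take $\vartheta=f+C(\sqrt{fd\ln d}+d\ln d)$, and for packings $\vartheta=f-C\sqrt{fd\ln d}$, with $C$ large. This gives
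\begin{equation}\label{eq:upper}
\theta_f(K)-f=O\big(\sqrt{fd\ln d}+d\ln d\big),\qquad
f-\delta_f(K)=O\big(\sqrt{fd\ln d}\,\big)
\end{equation}
for every convex body $K$. The second choice of $\vartheta$ is admissible unless $f=O(d\ln d)$, in which case the second bound is trivial.

Conversely, an $f$-fold covering by balls has density $\theta\geq\max\{f,d/10\}$ for large $d$, by \eqref{eq:cfr}. If $\theta\leq d^{A+1}$, then Theorem~\ref{thm:main} gives
\[
\theta-f\geq d^{-\varepsilon}\sqrt{\theta d}\geq d^{-2\varepsilon}\big(d+\sqrt{fd}\,\big).
\]
If $\theta>d^{A+1}$, then $\theta-f$ clearly exceeds the right hand side as well.

For an $f$-fold packing with $f\geq d$, there are two cases. If $\theta<f/2$, then $f-\theta\geq\sqrt{fd}/2$. Otherwise, Theorem~\ref{thm:main} gives $f-\theta\geq d^{-\varepsilon}\sqrt{fd/2}$. As $\varepsilon$ is arbitrary, Corollary~\ref{cor:density} follows.

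For Corollary~\ref{cor:rate}, we use these estimates with $2A+2$ in place of $A$. By \eqref{eq:upper}, some $f=O(\eta^{-2}d\ln d)$ satisfies $\theta_f(B^d)\leq(1+\eta)f$. For the least such $f$ we have $\eta f\geq d^{-2\varepsilon}\sqrt{fd}$, that is, $f\geq d^{1-4\varepsilon}\eta^{-2}$.\qed

\section{Random arrangements -- Proof of Proposition~\ref{prop:random}}\label{sec:random}

By John's theorem and affine invariance, we may assume that $B^d\subseteq K\subseteq dB^d$. Choose independent uniform translation vectors in the torus $\R^d/(5d\,\mathbb Z)^d$, and let their number be such that the density differs from $\vartheta$ by at most $1$.

Put $h=1/(\vartheta d)$. Take a grid in the torus with covering radius at most $h$ and with $\exp(O_A(d\ln d))$ points. If $x'$ is a grid point within distance $h$ of $x$, then
\[
x'-(1-h)K\subseteq x-K\subseteq x'-(1+h)K.
\]
So $N(x)$ lies between the numbers of translation vectors in the first and the last of these sets.

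Both numbers are binomial random variables with mean $\vartheta+O(1)$. Since $\vartheta\geq d\ln d$, Bernstein's inequality shows that, for $\lambda\geq1$, each deviates from its mean by more than $\lambda\sqrt{\vartheta d\ln d}$ with probability at most $2\exp(-c\lambda d\ln d)$. If $\lambda$ is large enough in terms of $A$, then with positive probability no such deviation occurs at any grid point. Lifting such a choice to $\R^d$ gives the required arrangement.\qed

\end{document}
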